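\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\title{A Short Convergence Proof for a Wolfe-Type Spectral Conjugate Gradient Method in Nonsmooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the global convergence theorem of Jauny and Kumar for their spectral conjugate gradient method, which uses inexact Moreau-Yosida gradients and a Wolfe-type line search. We compare two approximate proximal points with their midpoint and obtain a Zoutendijk-type inequality that holds at every iteration, whatever the size of the errors. Convergence follows by passing to the limit, with no lower bound on the step length. The proof needs only that the convex objective is bounded below and that the tolerances decrease to zero, so two of the original hypotheses are removed. The same inequality gives the R-linear rate for strongly convex objectives, with the original constants.
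\end{abstract}

\section{Introduction}

Spectral conjugate gradient methods, introduced by Birgin and Mart\'inez \cite{bm}, search along a combination of a scaled negative gradient and the previous direction. They are designed for smooth functions, but they can also be applied to
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x),
\end{equation}
with $f:\R^n\to\R$ convex and possibly nondifferentiable, by passing to the Moreau-Yosida regularization
\begin{equation}\label{myr}
F(x)=\min_{z\in\R^n}\varphi_x(z),\qquad \varphi_x(z)=f(z)+\frac{1}{2\lambda}\norm{z-x}^2,\qquad \lambda>0.
\end{equation}
The function $F$ has the same minimizers as $f$ and has a Lipschitz gradient $g$. At the iterate $x_k$ the inner problem in \eqref{myr} is solved only to a tolerance $\varepsilon_k$, as in Fukushima and Qi \cite{fq}. This produces an approximation $\tilde g_k$ of $g(x_k)$.

In this setting, Yuan, Wei, and Li \cite{ywl} and Woldu, Zhang, Zhang, and Fissuh \cite{wzzf} studied conjugate gradient methods with Armijo-type searches. Jauny and Kumar \cite{jk} introduced a spectral method with a Wolfe-type search. Their main theorem \cite[Theorem 3.3]{jk} states that $g(x_k)\to0$ and that all accumulation points solve \eqref{prob}. It assumes that the initial level set of $F$ is bounded, that $f$ is bounded below, that $\varepsilon_k\downarrow0$, and that $\varepsilon_k=o(\norm{d_k}^2)$, where $d_k$ is the search direction. Their proof quotes the Lipschitz continuity of $g$ and the error estimates for $\tilde g_k$, proves descent in two cases, bounds the step length from below for large $k$, and ends with an argument by contradiction.

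For exact gradients, the standard way to combine the two Wolfe conditions with an angle bound is due to Wolfe \cite{wolfe} and Zoutendijk \cite{zout}; see \cite[Theorem 3.2]{nw}. Xie, Byrd, and Nocedal \cite[Section 3.1]{xbn} treat gradients that are Lipschitz up to an additive error. They bound the step length from below when the gradient dominates the error, and then transfer the Wolfe conditions to the exact function.

Both \cite{jk} and \cite{xbn} thus arrange for the error to be small relative to the gradient before estimating the progress of a step. The point of the present paper is that this stage can be omitted. We follow the Wolfe-Zoutendijk scheme, apply it to the computed quantities, and keep the error as an additive term. This has three consequences.
\begin{enumerate}
\item[(i)] The global convergence proof reduces to the parallelogram law (Proposition \ref{prop:mid}) and one chain of inequalities (Lemma \ref{lem:key}). The only fact about \eqref{myr} taken for granted is that the minimum is attained at a unique point.
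\item[(ii)] The theorem holds without the bounded level set and without $\varepsilon_k=o(\norm{d_k}^2)$ (Theorem \ref{thm:global}).
\item[(iii)] The R-linear rate of \cite[Theorem 3.6]{jk} follows from the same lemma, with the same constants. With a larger prefactor, it holds without any relation between $\varepsilon_k$ and $d_k$ (Theorem \ref{thm:linear}).
\end{enumerate}

Section \ref{sec:prelim} proves the estimate we need for inexact gradients. Section \ref{sec:method} recalls the method, proves global convergence, and then treats the strongly convex case.

\section{Preliminaries}\label{sec:prelim}

The function $\varphi_x$ is continuous and strongly convex, so it has a unique minimizer $p(x)$. Put
\[
g(x)=\frac{x-p(x)}{\lambda}.
\]
This is the gradient of $F$ \cite{moreau}, although we never differentiate $F$. It is immediate from \eqref{myr} that $\inf f\le F\le f$. Hence a minimizer of $f$ also minimizes $F$, with the same value.

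For $\varepsilon\ge0$, let $p^a(x,\varepsilon)$ be any point at which $\varphi_x$ is at most $F(x)+\varepsilon$, and put
\[
F^a(x,\varepsilon)=\varphi_x(p^a(x,\varepsilon)),\qquad g^a(x,\varepsilon)=\frac{x-p^a(x,\varepsilon)}{\lambda}.
\]
Thus $F(x)\le F^a(x,\varepsilon)\le F(x)+\varepsilon$ and $g^a(x,0)=g(x)$.

\begin{proposition}\label{prop:mid}
For all $x,x'\in\R^n$ and $\varepsilon,\varepsilon'\ge0$,
\begin{equation}\label{mid}
\norm{g^a(x,\varepsilon)-g^a(x',\varepsilon')}^2\le\frac{\norm{x-x'}^2}{\lambda^2}+\frac{4(\varepsilon+\varepsilon')}{\lambda}.
\end{equation}
\end{proposition}

\begin{proof}
Let $z=p^a(x,\varepsilon)$, $z'=p^a(x',\varepsilon')$, and $w=(z+z')/2$. Adding $\varphi_x(z)\le\varphi_x(w)+\varepsilon$ to $\varphi_{x'}(z')\le\varphi_{x'}(w)+\varepsilon'$ and using $2f(w)\le f(z)+f(z')$, we get
\[
\norm{x-z}^2+\norm{x'-z'}^2\le\norm{x-w}^2+\norm{x'-w}^2+2\lambda(\varepsilon+\varepsilon').
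\]
Double this and apply $2\norm{a}^2+2\norm{b}^2=\norm{a+b}^2+\norm{a-b}^2$ on each side. The vector $a+b=x+x'-2w$ is the same on both sides, so
\[
\norm{(x-z)-(x'-z')}^2\le\norm{x-x'}^2+4\lambda(\varepsilon+\varepsilon').
\]
Division by $\lambda^2$ gives \eqref{mid}.
\end{proof}

The midpoint comparison is the classical device from the proof of the projection theorem in Hilbert space. The case $\varepsilon=\varepsilon'=0$ of \eqref{mid} is due to Moreau \cite{moreau}. Related estimates with errors appear in \cite{fq} and \cite[Proposition 2.1]{jk}, and Lauga and Vaiter \cite{lv} study Lipschitz-type properties of several kinds of inexact proximal maps.

From now on we write $\tilde g_k=g^a(x_k,\varepsilon_k)$ and $\tilde F_k=F^a(x_k,\varepsilon_k)$.

\section{The Method and Its Convergence}\label{sec:method}

The method of Jauny and Kumar \cite{jk} starts from $d_0=-\tilde g_0$, $\theta_0=1$, and iterates
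\begin{equation}\label{iter}
x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-\theta_{k+1}\tilde g_{k+1}+\beta_kd_k.
\end{equation}
We recall their choices of $\beta_k$, $\theta_{k+1}$, and $\alpha_k$ before turning to the analysis.

\subsection{The parameters and the line search}

Fix $0<\eta<\frac34$ and $\tau>\frac14+\eta$. With $y_k=\tilde g_{k+1}-\tilde g_k$, the trial parameters are
\[
\hat\beta_k=\frac{\tilde g_{k+1}^\top y_k}{d_k^\top y_k}-\norm{y_k}^2\frac{d_k^\top\tilde g_{k+1}}{(d_k^\top y_k)^2},
\qquad
\hat\theta_{k+1}=1-\norm{y_k}^2\frac{d_k^\top\tilde g_{k+1}}{(d_k^\top y_k)(y_k^\top\tilde g_{k+1})}.
\]
They are safeguarded by
\begin{equation}\label{safe}
\beta_k=\operatorname{sign}(\hat\beta_k)\min\left\{|\hat\beta_k|,\frac{\norm{\tilde g_{k+1}}}{4\norm{d_k}}\right\},
\qquad
\theta_{k+1}=\begin{cases}\hat\theta_{k+1},&\hat\theta_{k+1}\in[\frac14+\eta,\tau],\\ 1,&\text{otherwise},\end{cases}
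\end{equation}
where an undefined $\hat\theta_{k+1}$ falls under the second case. For fixed $0<\delta\le\sigma<1$, the step length $\alpha_k>0$ satisfies
\begin{align}
\tilde F_{k+1}-\tilde F_k&\le\delta\alpha_k\,\tilde g_k^\top d_k,\label{w1}\\
\tilde g_{k+1}^\top d_k&\ge\sigma\,\tilde g_k^\top d_k.\label{w2}
\end{align}

\subsection{The algorithm}

\begin{algorithm}[H]
\caption{The Wolfe-type spectral conjugate gradient method of \cite{jk}}\label{algo}
\begin{algorithmic}
\Statex \textbf{Initialization:} Given $x_0$, the constants above, $\varepsilon_0\in(0,1)$, $\rho_0>0$, and $\mathrm{tol}\ge0$, put $d_0=-\tilde g_0$, $\theta_0=1$, and $k=0$.
\Statex \textbf{Step 1.} Terminate if $\norm{\tilde g_k}\le\mathrm{tol}$.
\Statex \textbf{Step 2.} Pick $0<\varepsilon_{k+1}<\varepsilon_k$, and find $\alpha_k>0$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies \eqref{w1}-\eqref{w2}.
\Statex \textbf{Step 3.} Take $\beta_k,\theta_{k+1}$ from \eqref{safe} when $|d_k^\top y_k|\ge\rho_0$, and take $\beta_k=0$, $\theta_{k+1}=1$ otherwise.
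\Statex \textbf{Step 4.} Form $d_{k+1}$ by \eqref{iter}, increase $k$ by one, and return to Step 1.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:runs}
As in \cite{jk}, the results concern sequences generated by the algorithm, so it is presupposed that Step 2 returns a step. Statements about limits refer to runs that do not terminate. The other estimates hold at every iteration that is carried out.
\end{remark}

\subsection{Global convergence}

We keep two of the hypotheses of \cite{jk}.

\begin{assumption}\label{ass:below}
$\inf f>-\infty$.
\end{assumption}

\begin{assumption}\label{ass:eps}
$\varepsilon_k\to0$.
\end{assumption}

The next lemma needs neither of them. It relates the computed slope along $d_k$ to the computed decrease, namely
\[
t_k=-\frac{\tilde g_k^\top d_k}{\norm{d_k}}\qquad\text{and}\qquad\Delta_k=\tilde F_k-\tilde F_{k+1}.
\]

\begin{lemma}\label{lem:key}
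Let $c=\eta/(\eta+\frac12)$. At every iteration of Algorithm \ref{algo} we have $t_k\ge c\norm{\tilde g_k}$, $\Delta_k\ge0$, and
\begin{equation}\label{key}
\delta\lambda(1-\sigma)\,t_k^2\le\Delta_k+\frac{8\delta}{1-\sigma}\,\varepsilon_k.
\end{equation}
\end{lemma}

\begin{proof}
The initialization and Step 3 ensure $\norm{d_k+\theta_k\tilde g_k}\le\frac14\norm{\tilde g_k}$ and $\theta_k\ge\frac14+\eta$. By the Cauchy-Schwarz and triangle inequalities,
\begin{equation}\label{dir}
-\tilde g_k^\top d_k\ge(\theta_k-\tfrac14)\norm{\tilde g_k}^2>0,\qquad\norm{d_k}\le(\theta_k+\tfrac14)\norm{\tilde g_k}.
\end{equation}
Thus $d_k\ne0$, and division gives $t_k\ge c\norm{\tilde g_k}$.

Put $u=(1-\sigma)t_k$ and $v=\norm{x_{k+1}-x_k}/\lambda$. Condition \eqref{w1} says that $\Delta_k\ge\delta\lambda t_kv$, so $\Delta_k\ge0$. Condition \eqref{w2} gives $u\le y_k^\top d_k/\norm{d_k}\le\norm{y_k}$, so $u^2\le v^2+8\varepsilon_k/\lambda$ by \eqref{mid}. Hence
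\[
u^2-\frac{8\varepsilon_k}{\lambda}\;\le\;\min\{u^2,v^2\}\;\le\;uv\;\le\;\frac{1-\sigma}{\delta\lambda}\,\Delta_k,
\]
and multiplication by $\delta\lambda/(1-\sigma)$ gives \eqref{key}.
\end{proof}

The main theorem is obtained by letting $k\to\infty$ in \eqref{key}.

\begin{theorem}\label{thm:global}
Let $\{x_k\}$ be generated by Algorithm \ref{algo}, and let Assumptions \ref{ass:below} and \ref{ass:eps} hold. Then
\[
\lim_{k\to\infty}\norm{\tilde g_k}=\lim_{k\to\infty}\norm{g(x_k)}=0,
\]
and each accumulation point of $\{x_k\}$ minimizes both $f$ and $F$.
\end{theorem}

\begin{proof}
The sequence $\tilde F_k$ is nonincreasing and bounded below by $\inf f$, so $\Delta_k\to0$. Lemma \ref{lem:key} then gives $t_k\to0$ and $\tilde g_k\to0$. By \eqref{mid}, for every $x$,
\[
\norm{g(x)-\tilde g_k}^2\le\frac{\norm{x-x_k}^2}{\lambda^2}+\frac{4\varepsilon_k}{\lambda}.
\]
Taking $x=x_k$ gives $g(x_k)\to0$. Taking an accumulation point $x=\bar x$ and passing to a subsequence gives $g(\bar x)=0$, that is, $\bar x$ minimizes $\varphi_{\bar x}$. For any $z\in\R^n$ and $r\in(0,1)$, convexity now yields
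\[
0\le\frac{\varphi_{\bar x}(\bar x+r(z-\bar x))-\varphi_{\bar x}(\bar x)}{r}\le f(z)-f(\bar x)+\frac{r}{2\lambda}\norm{z-\bar x}^2.
\]
Letting $r\downarrow0$ shows that $\bar x$ minimizes $f$, and hence $F$.
\end{proof}

\begin{remark}
Theorem \ref{thm:global} contains \cite[Theorem 3.3]{jk}. It also shows that a run with $\mathrm{tol}>0$ cannot be infinite. The contradiction argument in \cite{jk} supposes that $\norm{\tilde g_k}$ is bounded away from zero for all large $k$. As written, it therefore gives $\liminf\norm{\tilde g_k}=0$, and a routine passage to subsequences is needed for the full limit. Inequality \eqref{key} gives the full limit directly.
\end{remark}

\begin{remark}
The bounds \eqref{dir} are those of \cite[Lemma 3.1]{jk}. We obtained them by the argument for the second case of that lemma, which in fact covers all cases. Neither $\tau$ nor the formulas for $\hat\beta_k$ and $\hat\theta_{k+1}$ were used. Theorem \ref{thm:global} therefore holds for any directions with $t_k\ge c\norm{\tilde g_k}$ for a fixed $c>0$.
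\end{remark}

\subsection{Linear convergence under strong convexity}

We now show that \eqref{key} also yields the rate theorem of \cite{jk}.

\begin{assumption}\label{ass:sc}
The function $f$ is strongly convex with modulus $\mu>0$, that is, $f-\frac\mu2\norm{\cdot}^2$ is convex.
\end{assumption}

Let $x^\star$ be the minimizer of $f$, and put $F^\star=F(x^\star)=f(x^\star)$. Let $\nu=\mu/(1+\lambda\mu)$, so that $1/\nu=1/\mu+\lambda$. Part (a) below is the usual quadratic growth bound. Part (b) is an inexact form of Polyak's inequality \cite{polyak}; the proof of \cite[Theorem 3.6]{jk} uses it with $F$ in place of $F^a$.

\begin{lemma}\label{lem:sc}
Under Assumption \ref{ass:sc}, for all $x\in\R^n$ and $\varepsilon\ge0$:
\begin{enumerate}
\item[(a)] $F(x)-F^\star\ge\frac\nu2\norm{x-x^\star}^2$, so $x^\star$ is the only minimizer of $F$;
\item[(b)] $\nu\,(F^a(x,\varepsilon)-F^\star)\le\norm{g^a(x,\varepsilon)}^2+2\varepsilon/\lambda$.
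\end{enumerate}
\end{lemma}

\begin{proof}
(a) Strong convexity, followed by the Cauchy-Schwarz and triangle inequalities, gives
\[
F(x)-F^\star\ge\frac\mu2\norm{p(x)-x^\star}^2+\frac1{2\lambda}\norm{x-p(x)}^2\ge\frac{\norm{x-x^\star}^2}{2(1/\mu+\lambda)}.
\]

(b) Write $z=p^a(x,\varepsilon)$, $\tilde g=g^a(x,\varepsilon)$, $h=x^\star-z$, and $r=\lambda\nu/2\in(0,1)$. Strong convexity gives
\[
f(z+rh)\le(1-r)f(z)+rF^\star-\tfrac\mu2r(1-r)\norm h^2.
\]
Insert this in $\varphi_x(z)\le\varphi_x(z+rh)+\varepsilon$ and divide by $r$. Since $\mu(1-r)-r/\lambda=\mu/2$, the result is
\[
f(z)-F^\star\le\frac\varepsilon r-\tilde g^\top h-\frac\mu4\norm h^2\le\frac{2\varepsilon}{\lambda\nu}+\frac{\norm{\tilde g}^2}{\mu}.
\]
The claim follows because $F^a(x,\varepsilon)=f(z)+\frac\lambda2\norm{\tilde g}^2$ and $1/\mu+\lambda/2\le1/\nu$.
\end{proof}

To state the rate with the constants of \cite{jk}, put
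\[
\omega=\frac{\eta}{(\tau+\frac14)^2},\qquad m_0=\lambda(1-\sigma)\omega,\qquad m=\frac{m_0}{2},\qquad A_0=\delta\lambda(1-\sigma)c^2.
\]
Since $\tau+\frac14>\eta+\frac12$, we have $\omega<\frac12$ and $\delta m\eta<A_0/2$. Also $A_0\nu<\lambda\nu<1$.

\begin{theorem}\label{thm:linear}
Let Assumption \ref{ass:sc} hold, and choose $A$ and $B$ in either of the following ways:
\begin{enumerate}
\item[(a)] $A\in(0,A_0]$ and $B=8\delta/(1-\sigma)$;
\item[(b)] $A=\delta m\eta$ and $B=0$, provided that $\varepsilon_k\le\dfrac{m_0^2}{32\lambda}\norm{d_k}^2$ for all $k$.
\end{enumerate}
Put $\rho=1-A\nu\in(0,1)$, and suppose that $\varepsilon_k\le\varepsilon_0q^k$ for all $k$, where $0<q<\rho$. Then every iterate of Algorithm \ref{algo} satisfies
\begin{equation}\label{rate}
F(x_k)-F^\star\le K\rho^k,\qquad\norm{x_k-x^\star}\le\sqrt{\frac{2K}{\nu}}\,\rho^{k/2},
\end{equation}
where $K=F(x_0)-F^\star+C/(\rho-q)$ and $C=(1+B+2A/\lambda)\,\varepsilon_0$.
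\end{theorem}

\begin{proof}
We first check that
\begin{equation}\label{AB}
\Delta_k\ge A\norm{\tilde g_k}^2-B\varepsilon_k.
\end{equation}
In case (a) this is immediate from Lemma \ref{lem:key}. In case (b), \eqref{dir} gives $t_k/\norm{d_k}\ge(\theta_k-\frac14)/(\theta_k+\frac14)^2$. The right side is at least $\omega$ if $\theta_k\le\tau$. Otherwise $\theta_k=1$, and it equals $\frac{12}{25}>\omega/\sqrt2$. Either way $\omega^2\norm{d_k}^2\le2t_k^2$. Hence \eqref{key} and the bound on $\varepsilon_k$ give
\[
\Delta_k\ge\delta\lambda(1-\sigma)\Big(t_k^2-\tfrac14\omega^2\norm{d_k}^2\Big)\ge\tfrac12\delta\lambda(1-\sigma)t_k^2\ge\tfrac12A_0\norm{\tilde g_k}^2\ge\delta m\eta\norm{\tilde g_k}^2.
\]

Now let $b_k=\tilde F_k-F^\star$. By \eqref{AB} and Lemma \ref{lem:sc}(b),
\[
b_{k+1}=b_k-\Delta_k\le\rho\,b_k+(B+2A/\lambda)\,\varepsilon_0q^k.
\]
Since $\sum_{i=0}^{k-1}\rho^{k-1-i}q^i\le\rho^k/(\rho-q)$, it follows that
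\[
F(x_k)-F^\star\le b_k\le\Big(b_0+\frac{(B+2A/\lambda)\,\varepsilon_0}{\rho-q}\Big)\rho^k\le K\rho^k.
\]
The last step uses $b_0\le F(x_0)-F^\star+\varepsilon_0$ and $\rho-q<1$. Lemma \ref{lem:sc}(a) then gives the second bound in \eqref{rate}.
\end{proof}

\begin{remark}
The proviso in (b) is Assumption 4 of \cite{jk}, and case (b) is \cite[Theorem 3.6]{jk} with the same $\rho$, $C$, and $K$. The proviso restricts $\varepsilon_k$ in terms of $d_k$, which is computed only after $\varepsilon_k$ has been chosen. Case (a) with $A=\delta m\eta$ gives the same factor $\rho$ without it. Under the convention of Remark \ref{rem:runs}, the rate therefore holds for the schedule $\varepsilon_k=\varepsilon_0q^k$ fixed in advance.
\end{remark}

\end{document}
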